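# The Worst-Case Gap Between Sub-packetized Clique Cover Delivery and Optimal Delivery in Coded Caching Is $K/(\log K)^{\Theta(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $K$ users who have filled their caches with arbitrary uncoded content and who request distinct files over a shared link. The Size-Aware Coded Multicast (SACM) algorithm of Asghari, Ouyang, Nayyar, and Avestimehr comes within a factor $1+\log K$ of the best clique cover delivery. We ask how much a server can gain by using any other code. We first construct a placement and a demand, with polynomially many equal-size subfiles, for which a binary linear code sends at most nine files' worth of bits while every clique has size $O(\log K)$. Every clique cover scheme, with or without sub-packetization, then loses a factor $\Omega(K/\log K)$. The largest loss previously known to us is of order $K/\log^2K$. We then prove a Ramsey-type theorem which limits the loss on every placement. If the subfiles have equal sizes, or may be split into bits, the load of SACM is at most $9K/(\log K)^{1/44}$ times that of the best code, linear or not. Without one of these two assumptions, the loss can be $K/4$.

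## I. Introduction

Caches reduce traffic on a shared link in two ways. A user does not need to receive what it has stored, and it can use stored content to cancel interference from a transmission meant for several users. Coded caching [2], [3] exploits the second effect. In its delivery phase, the server sends XORs of subfiles such that each intended user knows every term except its own. Schemes of this kind are called clique cover schemes. For the placements of [2], [3] and distinct requests, they are optimal [4].

Asghari et al. [1] studied delivery when the users choose the placement themselves. They showed that their SACM algorithm is within a factor $1+\log K$ of the best clique cover scheme. This bounds what can be gained by choosing cliques more carefully. It leaves open what can be gained by giving up cliques, and the only immediate bound on that gain is $K$.

The question has been studied in index coding [5], where each user wants a single message. Polynomial gaps follow from [6], [7]. For symmetric side information, Chawin and Haviv [8] obtained a gap of order $K/\log^2K$, which matches an upper bound of Erdős [9]. For general side information, they proved that the gap is $O(K/\log K)$ [10], improving on [7]. Their matching example is tight against the acyclic converse bound, and does not supply a code that attains the gap.

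In the model of [1], however, a user may want up to $2^{K-1}$ subfiles, each cached by a different group. The bound of [10] then becomes $O(\tau_K/\log\tau_K)$, where $\tau_K$ is the total number of subfiles. This is weaker than the trivial bound as soon as $\tau_K\gg K\log K$. We know of no earlier $o(K)$ bound in this model.

### A. Our Contribution

We first show that having many subfiles per user allows a larger gap than the known examples. We construct a placement on which a code built from Reed–Muller codes has coding gain at least $K/9$, while every clique cover scheme has gain $O(\log K)$. Thus SACM, and even the exact solution of the problem it approximates, can be improved by a factor $\Omega(K/\log K)$.

We then show that an improvement of order $K$ is impossible once subfiles have equal sizes or may be split. In that case SACM is within a factor $9K/(\log K)^{1/44}$ of the optimum over all codes. The bound does not depend on the number of subfiles. The two results give the worst-case gap up to the exponent of the logarithm, which we do not determine.

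We use several earlier ideas. Low-degree polynomials were used to build index codes in [6]. Our bound on the clique size follows the random sampling argument of Alon and Szegedy [11], with a union bound over subspaces as in [8]. The upper bound uses the method of Kelley and Meka [12], in the graph form developed in [13], [14] and made polynomial in the number of vertices by Beker [15]. Those counting lemmas require all the graphs involved to be pseudorandom at once, which a placement does not guarantee. The main new step is to apply the method to the pair marginals of a distribution on partial cliques, and to show that the resulting losses accumulate only additively. All proofs are given in full.

### B. Notation

We write $[K]=\{1,\ldots,K\}$ and $x_+=\max(x,0)$. Logarithms are natural unless a base is shown. The inner product on $\mathbb F_2^m$ is $\langle\cdot,\cdot\rangle$. For a function $g$ on a probability space, $\|g\|_q=(\mathbb E|g|^q)^{1/q}$.

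### C. Organization

Section II defines the model and the gap. Section III gives the construction, and Section IV gives the upper bound. Section V concludes. The main proofs are in the Appendices.

## II. System Model and Problem Formulation

### A. System Model

We use the model of [1]. A server reaches $K\ge2$ users over an error-free shared link. Each user has cached an arbitrary set of bits of the library, and the server knows these sets. User $j$ requests file $W_j$.

For $\mathcal A\subseteq[K]\setminus\{j\}$, the subfile $W_{j,\mathcal A}$ consists of the bits of $W_j$ cached by exactly the users in $\mathcal A$. We call these bits *requested bits* of user $j$, and we call $\mathcal A$ their *cache set*. An *instance* is specified by the sizes of the subfiles. We assume that the number $\tau_K$ of non-empty subfiles is positive.

### B. Delivery Strategies

A *code* is any encoding of the library from which every user can recover its file, without error, with the help of its cache. Multiply all subfile sizes by a positive integer $\beta$, take the length of the shortest code, and divide by $\beta$. The infimum over $\beta$ is the *optimal load* $R^*$.

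A set of subfiles, or of requested bits, is a *clique* if its members belong to distinct users and each of these users caches all the other members. A clique cover scheme sends one XOR per clique. In [1], subfiles are indivisible, and shorter subfiles in a clique are padded with zeros. With *sub-packetization*, cliques may be formed from individual bits.

Let $R_{\rm cc}$ be defined like $R^*$, but over clique cover schemes with sub-packetization. Every scheme considered in [1] has load at least $R_{\rm cc}$.

### C. Problem Formulation

**Problem 1.** Determine the growth of
$$\Gamma(K)=\sup \frac{R_{\rm cc}}{R^*},$$
where the supremum is over all instances with $K$ users.

No user requests more than $R^*$ bits, so uncoded delivery gives $\Gamma(K)\le K$. We allow sub-packetization in Problem 1 because zero padding alone can cost a factor of order $K$.

**Example 1.** Let $K=2g$. Users $g+1,\ldots,2g$ have cached their own files. User $j\in[g]$ lacks $2^j$ subfiles of $2^{g-j}$ bits each. These subfiles are cached by all of $[g]\setminus\{j\}$ and by pairwise different subsets of $\{g+1,\ldots,2g\}$.

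Concatenating each user's subfiles and sending one XOR takes $2^g$ bits. Without sub-packetization, at least $2^j$ packets must have length at least $2^{g-j}$, for every $j\in[g]$. The load is then at least $\sum_{j=1}^g2^{j-1}2^{g-j}=(K/4)2^g$.

## III. A Placement on Which Clique Cover Delivery Is Far from Optimal

### A. Reed–Muller Delivery

Set
$$n=\lceil\log_4K\rceil,\qquad m=8n,\qquad L=\sum_{i=0}^{n-1}\binom{m-1}{i}.$$
For each user $j$ independently, do the following.

1. Choose a uniformly random nonzero $a_j\in\mathbb F_2^m$, and let $\mathcal H_j=\{y:\langle a_j,y\rangle=1\}$.
2. Choose a uniformly random affine bijection from $\mathbb F_2^{m-1}$ to $\mathcal H_j$. Let $\mathcal B_j$ be the image of the $L$ vectors of Hamming weight less than $n$.
3. Let file $W_j$ consist of one bit $w_{j,y}$ for each $y\in\mathcal B_j$. User $i$ caches $w_{j,y}$ exactly when $i\ne j$ and $y\in\mathcal H_i$.

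For each multilinear monomial $\pi$ of degree at most $n$ in $m$ variables, the server sends
$$U_\pi=\bigoplus_{j\in[K]}\ \bigoplus_{y\in\mathcal B_j}\pi(y)\,w_{j,y}.\tag{1}$$

User $j$ decodes with polynomials divisible by $\langle a_j,y\rangle$, which vanish at all interfering bits that it has not cached. This costs one unit of degree, and hence only a constant factor in load. Cliques remain small because each $\mathcal B_j$ occupies an exponentially small fraction of the space.

**Theorem 1.** *For every $K\ge32$, some outcome of this construction has the following properties.*

1. *Each user lacks exactly $L\le(4K)^{2.2}$ subfiles, each of one bit.*
2. *The code (1) satisfies all users and sends at most $9L$ bits.*
3. *Every clique has fewer than $40\lceil\log_4K\rceil$ members.*

*Consequently, this instance satisfies*
$$\frac{R_{\rm cc}}{R^*}\ge\frac{K}{360\lceil\log_4K\rceil}.$$

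*Proof.* See Appendix A. ∎

### B. Comparison to State-of-the-Art

The ratio in Theorem 1 exceeds that of [8] by a factor of order $\log K$. By [9], no instance with one unit-size message per user and symmetric side information has a ratio of this order.

The example also behaves differently from all instances with one unit-size message per user, symmetric or not. If such an instance has load at most nine, the directed Ramsey bound [10, Lemma 2.2] gives a clique of size $\Omega(K^{1/9})$. In Theorem 1 the load is at most nine files, yet the cliques have logarithmic size.

**Remark 1.** As in [1], an instance includes the demand. Theorem 1 concerns the demand $(1,\ldots,K)$ and makes no claim about other demands on the same placement.

## IV. An Upper Bound for Every Placement

### A. Large Coding Gain Forces Large Cliques

The only property of $R^*$ that we need is the acyclic bound of [5].

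**Lemma 1.** *Let $j_1,\ldots,j_s$ be distinct users. For each $a\in[s]$, select some requested bits of $j_a$ that none of $j_{a+1},\ldots,j_s$ has cached. Then at most $R^*$ bits are selected in total.*

*Proof.* Fix all unselected bits of the library. The cache of $j_s$ is then known, so the transmission determines the selected bits of $j_s$. The cache of $j_{s-1}$ is now known, and so on. Thus the transmission determines all selected bits. The same argument applies after scaling by $\beta$. ∎

The next lemma finds a clique when every user has a subfile that is well represented in any few large groups of users. For a number $D$, call a probability distribution $\rho$ on a finite set $\mathcal X$ *$D$-diffuse* if $\rho(i)\le e^D/|\mathcal X|$ for all $i\in\mathcal X$.

**Lemma 2.** *Let $t\ge3$ and $r\ge2$ be integers, and let $D=2^{24}t^{22}r^{10}$. Let $\mathcal X$ be a non-empty finite set. For each $j\in\mathcal X$, let $\mathscr F_j$ be a family of sets that do not contain $j$.*

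*Suppose that for every $j\in\mathcal X$ and any $t-1$ $D$-diffuse distributions on $\mathcal X$, some member of $\mathscr F_j$ has probability at least $1/r$ under each of them. Then there are distinct $j_1,\ldots,j_t\in\mathcal X$ and sets $\mathcal A_a\in\mathscr F_{j_a}$ such that $j_b\in\mathcal A_a$ whenever $a\ne b$.*

*Proof.* See Appendix B. ∎

If the hypothesis of Lemma 2 fails, some user has many bits that a large group of users has mostly not cached. Repeating this inside the group produces a sequence to which Lemma 1 applies. This gives the following result.

**Theorem 2.** *Let $t\ge3$ be an integer with $\log K\ge(3t)^{44}$. In every instance with $K$ users, every set of at least $KR^*/t$ requested bits contains a clique of size $t$.*

*Proof.* See Appendix C. ∎

### B. Size-Aware Coded Multicast Against Arbitrary Codes

SACM repeatedly sends a clique of remaining subfiles that maximizes the number of subfiles per transmitted bit [1]. When all sizes are equal, this is a largest clique.

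For arbitrary sizes, let *bitwise SACM* be the algorithm that repeatedly sends a largest clique of remaining bits. It can reuse a clique of subfiles until one of them is exhausted. Like SACM, it therefore needs at most $\tau_K$ clique searches.

**Theorem 3.** *On every instance with $K\ge2$ users, the load of bitwise SACM is at most*
$$\frac{9K}{(\log K)^{1/44}}\,R^*.$$
*If all non-empty subfiles have the same size, the same bound holds for SACM without sub-packetization.*

*Proof.* See Appendix D. ∎

Example 1 shows that the equal-size assumption cannot be removed from the second statement. Theorems 1 and 3 give the following answer to Problem 1.

**Corollary 1.** *For $K\ge32$,*
$$\frac{K}{360\lceil\log_4K\rceil}\le\Gamma(K)\le\frac{9K}{(\log K)^{1/44}}.$$

## V. Conclusion

Under arbitrary uncoded placement with distinct requests, general codes can improve on clique cover delivery by a factor $\Omega(K/\log K)$. If sub-packetization is allowed, they never improve on it by more than $O(K/(\log K)^{1/44})$.

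The upper bound is asymptotic, and it beats the trivial bound only for extremely large $K$. We have not optimized its exponent. Whether $\Gamma(K)=\Theta(K/\log K)$ remains open.

## Appendix A: Proof of Theorem 1

**Load.** By Pascal's identity, the number of transmissions is
$$\sum_{i\le n}\binom mi=2L+\binom{m-1}{n}=2L+7\binom{m-1}{n-1}\le9L.$$
The binary entropy of $1/8$ is less than $0.55$, so $2L\le\sum_{i\le n}\binom mi\le2^{0.55m}$. Since $K\le2^{m/4}\le4K$, we get $L\le(4K)^{2.2}$ and
$$K\cdot\frac{2L}{2^m}\le2^{-m/5}.\tag{2}$$

**Decoding.** Evaluate the multilinear monomials of degree less than $n$ on the vectors of $\mathbb F_2^{m-1}$ of weight less than $n$. If both are indexed by their supports, in an order extending inclusion, the resulting matrix is triangular with unit diagonal. Affine substitutions do not increase degree. Hence every function $\mathcal B_j\to\mathbb F_2$ is the restriction of a polynomial on $\mathbb F_2^m$ of degree at most $n-1$.

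Given $y_0\in\mathcal B_j$, choose such a polynomial $g$ that equals $1$ at $y_0$ and $0$ on the rest of $\mathcal B_j$. The function $\langle a_j,y\rangle g(y)$ has degree at most $n$. User $j$ can therefore compute from (1) the bit
$$w_{j,y_0}\oplus\bigoplus_{i\ne j}\ \bigoplus_{y\in\mathcal B_i\cap\mathcal H_j}g(y)\,w_{i,y}.$$
It has cached every term of the double sum, so it recovers $w_{j,y_0}$. This proves part 2 for every outcome.

**Cliques.** Say that user $j$ *fits* an affine subspace $\mathcal V$ if $\mathcal V\subseteq\mathcal H_j$ and $\mathcal V\cap\mathcal B_j\ne\emptyset$. If $w_{j_1,y_1},\ldots,w_{j_t,y_t}$ form a clique, then $y_b\in\mathcal H_{j_a}$ for all $a,b$. All $t$ users therefore fit the affine hull of $y_1,\ldots,y_t$.

Fix $\mathcal V$, of dimension $d$. If $0\in\mathcal V$, no user fits it. Otherwise its linear span has dimension $d+1$, and
$$\Pr(\mathcal V\subseteq\mathcal H_j)=\frac{2^{m-d-1}}{2^m-1}\le2^{-d}.$$
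Given $a_j$, each point of $\mathcal H_j$ lies in $\mathcal B_j$ with probability $L/2^{m-1}$. As $|\mathcal V|=2^d$, user $j$ fits $\mathcal V$ with probability at most $2L/2^m$. These events are independent across users.

An affine subspace avoiding $0$ is the affine hull of at most $m$ points, so there are at most $2^{m^2}$ such subspaces. By (2), the probability that a clique of size $5m=40n$ exists is at most
$$2^{m^2}\binom K{5m}\left(\frac{2L}{2^m}\right)^{5m}\le\frac1{(5m)!}<\frac12.$$

**Subfiles.** A fixed nonzero vector is orthogonal to all of $a_1,\ldots,a_K$ with probability at most $2^{-K}$. These vectors therefore fail to span $\mathbb F_2^m$ with probability at most $2^{m-K}$. This is at most $1/2$, because $m\le4\log_2K+8\le K-1$ for $K\ge32$.

When they do span, any two points of $\mathcal B_j$ are separated by some $a_i$, and necessarily $i\ne j$. The $L$ bits of $W_j$ then have different cache sets and are separate subfiles.

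Thus all three parts hold with positive probability. For such an outcome, $R_{\rm cc}\ge KL/(40n)$ and $R^*\le9L$. ∎

## Appendix B: Proof of Lemma 2

Define
$$\Lambda=8t^3r^2,\qquad q=2t^2\Lambda,\qquad p=256t^4r^2q^3,\qquad\theta=1-\frac1p,\qquad M=2e^\Lambda.$$
Then $p$ and $q$ are even integers, $D=2p\Lambda$, and
$$M\ge\max(64,r,t^2),\qquad\log M\le2\Lambda,\qquad M^{t^2}\le2^q.\tag{3}$$

Call $\Omega\subseteq\mathcal X^t$ *pairwise* if it is defined by a conjunction of conditions, each involving two coordinates. A *box* is a product $\mathcal S=\mathcal S_1\times\cdots\times\mathcal S_t\subseteq\mathcal X^t$. Define the *score* of $\Omega$ by
$$\operatorname{sc}(\Omega)=\max_{\mathcal S}\ \frac{|\Omega\cap\mathcal S|}{|\mathcal S|}\left(\frac{|\mathcal S|}{|\mathcal X|^t}\right)^{1/p},$$
where the maximum is over non-empty boxes. We impose the conditions of Lemma 2 one coordinate at a time.

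**Lemma 3.** *Under the hypothesis of Lemma 2, let $\Omega$ be pairwise with $\operatorname{sc}(\Omega)\ge e^{-\Lambda}$, and let $a\in[t]$. One can choose $\mathcal A(j)\in\mathscr F_j$ for every $j\in\mathcal X$ so that the pairwise set*
$$\Omega'=\{x\in\Omega:\ x_b\in\mathcal A(x_a)\text{ for all }b\ne a\}$$
*satisfies $\operatorname{sc}(\Omega')\ge e^{-\Lambda/t}\operatorname{sc}(\Omega)$.*

Lemma 2 follows by starting from $\operatorname{sc}(\mathcal X^t)=1$ and applying Lemma 3 for $a=1,\ldots,t$. The final set has positive score, so it contains a tuple $(j_1,\ldots,j_t)$. Take $\mathcal A_a$ to be the set chosen for $j_a$ in step $a$. The entries of the tuple are distinct, because $\mathcal A_a$ contains every $j_b$ with $b\neq a$ and does not contain $j_a$.

The rest of this appendix proves Lemma 3. By symmetry, let $a=1$.

### The extremal box

Fix a box $\mathcal S$ attaining the score. Let $u$ be the uniform distribution on $\mathcal S$, and write $u(\Omega)=e^{-\lambda}$. Both factors in the score are at most one, so
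$$0\le\lambda\le\Lambda,\qquad|\mathcal S_b|\ge e^{-p\Lambda}|\mathcal X|\quad\text{for all }b.\tag{4}$$

Let $\mu$ be uniform on $\Omega\cap\mathcal S$. Subscripts on $u$ and $\mu$ denote marginals. Maximality gives
$$\mu(\mathcal S')\le u(\mathcal S')^\theta\quad\text{for every box }\mathcal S'\subseteq\mathcal S.\tag{5}$$
Deleting one element $y$ from $\mathcal S_b$ yields $1-\mu_b(y)\le(1-u_b(y))^\theta\le1-\theta u_b(y)$. Hence
$$\mu_b\ge\theta u_b.\tag{6}$$

Put $\nu=\mu_1\times\cdots\times\mu_t$. Since $\theta^t\ge1/2$,
$$\mu\le e^\lambda u\le2e^\lambda\nu.\tag{7}$$
Unless stated otherwise, expectations and norms are now taken under $\nu$. Any additional variable in $\mathcal S_b$ is an independent sample from $\mu_b$.

For $b\ne c$, define
$$f_{bc}(x,y)=\frac{\mu_{bc}(x,y)}{\mu_b(x)\mu_c(y)}.$$
Then $0\le f_{bc}\le M$ by (7), and $\mathbb E_yf_{bc}(x,y)=1$ for every $x\in\mathcal S_b$.

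**Claim 1.**

1. *Every $\mathcal C\subseteq\mathcal S$ satisfies $\nu(\mathcal C)\le2u(\mathcal C)^{1-2/p}$.*
2. *For $H:\mathcal S_c\to[0,\infty)$, the function $g(x)=\mathbb E_yf_{bc}(x,y)H(y)$ satisfies*
$$\|g\|_{p/2}\le(64\|H\|_\infty)^{1/p}(\mathbb EH)^\theta.$$

*Proof.* On any probability space, suppose that $g\ge0$ and that $\mathbb E[g1_{\mathcal C}]\le\kappa\Pr(\mathcal C)^\theta$ for all events $\mathcal C$. Taking $\mathcal C=\{g>\kappa s\}$ gives $\Pr(g>\kappa s)\le s^{-p}$. Therefore $\mathbb Eg^{p/2}\le\kappa^{p/2}(1+\int_1^\infty v^{-2}dv)$, that is,
$$\|g\|_{p/2}\le4^{1/p}\kappa.\tag{8}$$

By (5), this applies to $\mu_b/u_b$ under $u_b$, with $\kappa=1$. The $L^{p/2}(u)$ norm of $\nu/u$ is thus at most $4^{t/p}\le2$. Hölder's inequality gives part 1.

For part 2, let $\mathcal C\subseteq\mathcal S_b$. By (5), (6), and Hölder's inequality,
$$\begin{aligned}
\mathbb E[g1_{\mathcal C}]&=\int_0^{\|H\|_\infty}\mu_{bc}(\mathcal C\times\{H>s\})\,ds\\
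&\le\theta^{-2}\mu_b(\mathcal C)^\theta\int_0^{\|H\|_\infty}\mu_c(H>s)^\theta\,ds\\
&\le\theta^{-2}\mu_b(\mathcal C)^\theta(\mathbb EH)^\theta\|H\|_\infty^{1/p}.
\end{aligned}$$
Now apply (8) and use $\theta^{-2}\le16^{1/p}$. ∎

### Counting with the pair marginals

Call $h=(h_2,\ldots,h_t)$ *admissible* if $h_b:\mathcal S_1\times\mathcal S_b\to[0,r]$ and
$$\mathbb E_yf_{1b}(x,y)h_b(x,y)=1\quad\text{for all }b\ge 2\text{ and }x\in\mathcal S_1.$$
For $I\subseteq[t]$ with $1\in I$, put
$$F_I^h=\prod_{\substack{b,c\in I\\ b<c}}f_{bc}(x_b,x_c)\prod_{b\in I\setminus\{1\}}h_b(x_1,x_b).$$
We omit $I$ when $I=[t]$, and we omit $h$ when every $h_b$ equals $1$. By (3), $F^h_I\le2^q$. Since $\Omega$ is pairwise, $F$ vanishes outside $\Omega$.

The next claim is a weighted form of the counting lemmas in [14], [15], and its proof follows their method.

**Claim 2.** *For every admissible $h$ and every $I$ containing $1$,*
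$$\big\|\mathbb E[F^h\mid x_I]-F_I^h\big\|_1\le1/q.$$

*Proof.* Fix a coordinate $c$, and let $y$ have law $\mu_c$. For a function $G(z,y)$, where $z$ is independent of $y$, define
$$N(G)=\|\mathbb E_yG(z,y)G(z',y)\|_q^{1/2},$$
with $z'$ an independent copy of $z$. Expanding the $q$-th power gives
$$N(G)^{2q}=\mathbb E_{y_1,\ldots,y_q}\Big(\mathbb E_z\prod_iG(z,y_i)\Big)^2.$$
The same expansion and the Cauchy–Schwarz inequality in $(y_1,\ldots,y_q)$ show that, for independent $z$ and $w$,
$$\|\mathbb E_yG(z,y)G'(w,y)\|_q\le N(G)N(G').\tag{9}$$

*Step 1: a bound on $N(f_{bc}-1)$.* Write $f=f_{bc}$ and
$$\xi(x,x')=\mathbb E_y(f(x,y)-1)(f(x',y)-1)=\mathbb E_yf(x,y)f(x',y)-1.$$
Every moment of $\xi$ is non-negative, because it expands into the mean of a square as above. Part 2 of Claim 1, with $H=f(x',\cdot)$, gives $\mathbb E(1+\xi)^{p/2}\le(64M)^{1/2}\le2^q$. Keeping one term of the binomial expansion,
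$$\left(\frac p{2q}\right)^q\mathbb E\xi^q\le\binom{p/2}{q}\mathbb E\xi^q\le2^q.$$
Hence
$$N(f_{bc}-1)=\|\xi\|_q^{1/2}\le2\sqrt{q/p}=\frac1{8t^2rq}.\tag{10}$$

*Step 2: a bound for products.* Let $1\in J\subseteq[t]\setminus\{c\}$, and let
$$G(x_J,y)=h_c(x_1,y)\prod_{d\in J}f_{dc}(x_d,y).$$
Since $0\le h_c\le r$, we have $N(G)^2\le r^2\alpha_{2|J|}$, where
$$\alpha_k=\Big\|\mathbb E_y\prod_{i\le k}\phi_i(z_i,y)\Big\|_q.$$
Here the $\phi_i$ list each $f_{dc}$, $d\in J$, twice, and the $z_i$ are independent.

Fix $z_1,\ldots,z_{k-1}$ and apply part 2 of Claim 1 to $H=\prod_{i<k}\phi_i(z_i,\cdot)$, for which $64\|H\|_\infty\le M^{3t}$. Using $q\le p/2$ and then Jensen's inequality, we obtain $\alpha_k\le M^{3t/p}\alpha_{k-1}^\theta$. As $\alpha_0=1$, it follows that $\alpha_{2|J|}\le M^{6t^2/p}\le2^{6q/p}\le4$. Thus
$$N(G)\le2r.\tag{11}$$

*Step 3: removing one coordinate.* Let $1\in I$ and $c\notin I$. Then $\mathbb E[F^h_{I\cup\{c\}}\mid x_I]=F^h_I\,\Theta$, where
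$$\Theta=\mathbb E_y\Big[h_c(x_1,y)\prod_{b\in I}f_{bc}(x_b,y)\Big].$$
Admissibility and telescoping give
$$\Theta-1=\sum_{b\in I\setminus\{1\}}\mathbb E_y\Big[(f_{bc}(x_b,y)-1)\,h_c(x_1,y)\prod_{d\in I,\ d<b}f_{dc}(x_d,y)\Big].$$
By (9)–(11), $\|\Theta-1\|_q\le1/(4tq)$. If $\|F^h_I\|_1\le2$, Hölder's inequality yields
$$\big\|\mathbb E[F^h_{I\cup\{c\}}\mid x_I]-F^h_I\big\|_1\le\|F^h_I\|_\infty^{1/q}\,\|F^h_I\|_1^{1-1/q}\,\|\Theta-1\|_q\le\frac1{tq}.\tag{12}$$

Starting from $F^h_{\{1\}}=1$, induction with (12) gives $\|F^h_I\|_1\le1+|I|/(tq)\le2$ for all $I$. So (12) always holds. Apply it once for each coordinate outside $I$. Conditional expectation does not increase the $L^1$ norm, so the errors sum to at most $1/q$. ∎

### Controlling the weights

Claim 2 shows that $F^h$ has mean close to one. To show that its support is large, we also need to bound its typical value. Define
$$\ell_{bc}=\log\max(f_{bc},1/M),\qquad\ell=\sum_{b<c}\ell_{bc}(x_b,x_c).$$
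Then $F\le e^\ell$ and $|\ell_{bc}|\le2\Lambda$.

If a function $P$ satisfies $\|\mathbb E[P\mid x_b,x_c]\|_1\le\eta$ for all $b<c$, then
$$|\mathbb E[P(\ell-\lambda)]|\le\eta\left(2\Lambda\binom t2+\Lambda\right)\le\frac{\eta q}2.\tag{13}$$

**Claim 3.** $\mathbb E[F\,|\ell-\lambda|]\le4$.

*Proof.* Claim 2 with $I=\{1\}$ gives $\mathbb EF\le1+1/q$. By Jensen's inequality and (7),
$$\mathbb E_\mu\log F\le\log\mathbb E_\mu F\le\log(2e^\lambda\,\mathbb EF)\le\lambda+1.$$
Also,
$$\mathbb E_\mu[\ell_{bc}-\log f_{bc}]=\mathbb E\Big[f_{bc}\Big(\log\frac1{Mf_{bc}}\Big)_+\Big]\le\frac1M,$$
where the integrand is read as $0$ when $f_{bc}=0$. Summing over pairs and using $M\ge t^2$ gives $\mathbb E_\mu[\ell-\lambda]\le3/2$.

When every $h_b$ equals $1$, any coordinate can take the role of coordinate $1$ in Claim 2. Thus $\|\mathbb E[F\mid x_b,x_c]-f_{bc}\|_1\le1/q$ for all pairs. Applying (13) to $P=F-\mu/\nu$ gives
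$$\mathbb E[F(\ell-\lambda)]\le2.$$

For the other tail, $F$ vanishes outside $\Omega$, and $F(\lambda-\ell)_+\le e^\ell(\lambda-\ell)_+\le e^{\lambda-1}$. Part 1 of Claim 1 gives
$$\mathbb E[F(\lambda-\ell)_+]\le e^{\lambda-1}\nu(\Omega)\le2e^{-1+2\lambda/p}\le1.$$
The claim follows from $|v|=v+2(-v)_+$. ∎

The product $\prod_bh_b$ can be as large as $r^{t-1}$. The next claim avoids this factor by replacing the product with a quadratic expression that gives nearly the same pair marginals.

**Claim 4.** *For every admissible $h$, $\ \mathbb E[F^h(\ell-\lambda)]\le3t^2r^2$.*

*Proof.* Put
$$Q=\sum_{\substack{J\subseteq\{2,\ldots,t\}\\|J|\le2}}\ \prod_{d\in J}(h_d-1).$$
The sum has $1+\binom t2\le t^2/2$ terms, so $|Q|\le t^2r^2/2$.

Fix $I$ with $1\in I$ and $|I|=3$. Replacing some of the $h_d$ by $1$ preserves admissibility. By Claim 2, for every $J'\subseteq\{2,\ldots,t\}$,
$$\Big\|\mathbb E\Big[F\prod_{d\in J'}h_d\,\Big|\,x_I\Big]-F_I\prod_{d\in J'\cap I}h_d\Big\|_1\le\frac1q.$$

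For $|J|\le2$, expand $\prod_{d\in J}(h_d-1)$ into at most four terms. It follows that $\mathbb E[F\prod_{d\in J}(h_d-1)\mid x_I]$ is within $4/q$, in $L^1$, of $F_I\prod_{d\in J}(h_d-1)$ if $J\subseteq I$, and of $0$ otherwise. The terms with $J\subseteq I$ sum to exactly $F^h_I$. One more application of Claim 2 gives
$$\|\mathbb E[F^h-FQ\mid x_I]\|_1\le\frac{2t^2+1}q\le\frac{3t^2}q.$$

Every pair of coordinates lies in such a set $I$. By (13) and Claim 3,
$$\mathbb E[F^h(\ell-\lambda)]\le\mathbb E[FQ(\ell-\lambda)]+\frac{3t^2}2\le2t^2r^2+\frac{3t^2}2\le3t^2r^2.\qquad∎$$

### Proof of Lemma 3

For $j\in\mathcal S_1$ and $b\ge2$, let $\rho_{b,j}$ be the law of $x_b$ under $\mu$, given $x_1=j$. By (4), (6), and (7),
$$\rho_{b,j}(y)=\frac{\mu_{1b}(j,y)}{\mu_1(j)}\le\frac{2e^\Lambda}{|\mathcal S_b|}\le\frac{2e^{(p+1)\Lambda}}{|\mathcal X|}\le\frac{e^D}{|\mathcal X|}.$$
These distributions are $D$-diffuse. We can therefore choose $\mathcal A(j)\in\mathscr F_j$ with $\rho_{b,j}(\mathcal A(j))\ge1/r$ for all $b\ge2$. For $j\notin\mathcal S_1$, choose any member of $\mathscr F_j$, which is non-empty by hypothesis.

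The functions
$$h_b(j,y)=\frac{1\{y\in\mathcal A(j)\}}{\rho_{b,j}(\mathcal A(j))}$$
are admissible, and $F^h$ vanishes outside $\Omega'$. By Claim 2, $Z=\mathbb EF^h\ge1/2$. Let $\sigma$ be the probability distribution $F^h\nu/Z$. Since $\log F^h\le\ell+t\log r$, Claim 4 gives
$$\mathbb E_\sigma\log F^h\le\lambda+6t^2r^2+t\log r.$$
By Jensen's inequality,
$$\nu(\Omega')\ge\mathbb E_\sigma\big[Z/F^h\big]\ge\tfrac12e^{-\lambda-6t^2r^2-t\log r}\ge2e^{-\lambda-7t^2r^2}.$$

Finally, apply part 1 of Claim 1. Since $\lambda+7t^2r^2\le2\Lambda$ and $4\Lambda\le p-2$,
$$u(\Omega')\ge\exp\Big(-\frac p{p-2}(\lambda+7t^2r^2)\Big)\ge e^{-\lambda-8t^2r^2}=e^{-\Lambda/t}u(\Omega).$$
Evaluating the score of $\Omega'$ on the same box $\mathcal S$ proves Lemma 3, and hence Lemma 2. ∎

## Appendix C: Proof of Theorem 2

Set $s=5t^2$, $r=20t^2$, and $D=2^{24}t^{22}r^{10}$. Then
$$sD=5\cdot2^{24}\cdot20^{10}\,t^{44}<8.6\cdot10^{20}\,t^{44}.$$
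Since $3^{44}>9.8\cdot10^{20}$ and $\log(2t)+s\log4\le t^{44}$, the assumption on $K$ gives
$$\frac K{2t}\ge(4e^D)^s.\tag{14}$$

Suppose that a set $\mathcal E$ of at least $KR^*/t$ requested bits contains no clique of size $t$. Let $\mathcal E_j$ be the bits of $\mathcal E$ requested by user $j$, and let $\mathscr F_j$ be the family of their cache sets. Lemma 1 gives $|\mathcal E_j|\le R^*$ and $R^*>0$. Define
$$\mathcal X_1=\{j:|\mathcal E_j|\ge R^*/(2t)\}.$$
From $KR^*/t\le|\mathcal X_1|R^*+KR^*/(2t)$ and (14), we get $|\mathcal X_1|\ge(4e^D)^s$.

We construct nested sets $\mathcal X_1\supseteq\mathcal X_2\supseteq\cdots$. Let $a\le s$, and suppose that $|\mathcal X_a|\ge(4e^D)^{s-a+1}$.

The conclusion of Lemma 2 for $\mathcal X_a$ would give a clique of size $t$, so its hypothesis fails. There are therefore a user $j_a\in\mathcal X_a$ and $t-1$ $D$-diffuse distributions on $\mathcal X_a$ such that each member of $\mathscr F_{j_a}$ has probability less than $1/r$ under at least one of them. By the pigeonhole principle, one of these distributions, $\rho$, does this for the cache sets of all bits in some $\mathcal D_a\subseteq\mathcal E_{j_a}$ with
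$$|\mathcal D_a|\ge\frac{|\mathcal E_{j_a}|}t\ge\frac{R^*}{2t^2}.$$

A user drawn from $\rho$ caches, on average, less than a fraction $1/r$ of $\mathcal D_a$. By Markov's inequality, the users who cache at most a fraction $2/r$ of $\mathcal D_a$ have probability at least $1/2$. As $\rho$ is $D$-diffuse, $\mathcal X_a$ contains at least $|\mathcal X_a|/(2e^D)$ such users. Let $\mathcal X_{a+1}$ consist of these users, with $j_a$ removed. Then $|\mathcal X_{a+1}|\ge|\mathcal X_a|/(4e^D)$, so the construction continues.

The users $j_1,\ldots,j_s$ are distinct. Together, $j_{a+1},\ldots,j_s$ cache at most a fraction $2s/r=1/2$ of $\mathcal D_a$. Select the remaining bits of each $\mathcal D_a$. Lemma 1 gives
$$R^*\ge s\cdot\frac{R^*}{4t^2}=\frac54R^*,$$
a contradiction. ∎

## Appendix D: Proof of Theorem 3

Let $x=(\log K)^{1/44}$. By Lemma 1, there are at most $KR^*$ requested bits, and neither algorithm sends more bits than this. The bound therefore holds when $x<9$.

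Otherwise, let $t=\lfloor x/3\rfloor$. Then $t\ge3$, $t\ge x/4$, and $\log K\ge(3t)^{44}$.

While at least $KR^*/t$ requested bits remain, Theorem 2 gives a clique of $t$ remaining bits. The subfiles containing these bits also form a clique. During this phase, each bit sent by bitwise SACM delivers at least $t$ requested bits. The same is true of SACM when the subfiles have equal sizes. The phase therefore costs at most $KR^*/t$ bits.

Fewer than $KR^*/t$ requested bits then remain, and each further transmitted bit delivers at least one of them. The total load is at most $2KR^*/t\le8KR^*/x$. ∎
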